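\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\sphere}{\mathcal S^{d-1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Line Prototypes at Local Minima of Contrastive Graph Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proper coloring splits the vertices of a graph into independent sets. Le, Zhao and Weber learn such colorings with an absolute-value InfoNCE loss, and prove that its global minimizers put each color on a line and make the ends of each edge orthogonal. We extend this characterization to local minimizers. Consider a graph on $n$ vertices embedded in dimension $d\ge n$. At every temperature $\tau$, each local minimizer makes all edges exactly orthogonal, and it is global unless three vertices of one color form a sign obstruction. Our main theorem excludes this obstruction when $\tau\le 1/10$, all degrees are at least $100e^{1/\tau}$, and degrees within a color differ by at most a factor of two. Thus, at any fixed $\tau\le1/10$, almost every graph has no spurious local minimum for any proper coloring. The same results hold in every dimension for local minimizers that meet a rank condition. Explicit examples show that the requirements on temperature, minimum degree and dimension are each optimal up to a constant factor. The key step is a dimension-free moment inequality for systems of lines in equilibrium.
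\end{abstract}

\section{Introduction}
The chromatic number $\chi(G)$ is the least number of independent sets that cover a graph $G$. It is hard even to approximate \cite{FK}, which has motivated methods that learn to color from solved instances. Le, Zhao and Weber \cite{LZW} train a graph encoder with a contrastive loss that treats vertex embeddings as unoriented lines. Vertices of one color attract, and adjacent vertices repel. Their main theorem identifies the global minimizers when the dimension is at least the number of colors: each color occupies one line, and colors joined by an edge occupy orthogonal lines.

The loss is nonconvex and nonsmooth, and it is minimized by local search. The proof in \cite{LZW} bounds each summand separately, so it gives no information about an embedding that is only locally optimal. The analysis of stationarity and dynamics in that paper starts from embeddings that have already collapsed. Whether local optimality itself produces collapse is left open.

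\subsection{Contribution of this paper}
We keep the objective and the model of free unit-norm embeddings from \cite{LZW}, and ask:
\begin{tcolorbox}
When does local optimality of the absolute-value contrastive loss already force the line-prototype geometry?
\end{tcolorbox}
The answer has three parts. We describe them here for $d\ge n$; the formal statements of the first two cover all dimensions.
\begin{enumerate}[leftmargin=1.5em]
\item For every graph, proper coloring and temperature, local minimizers are exactly orthogonal across edges. They are global unless some color contains three vectors whose pairwise inner products have negative product (Theorem~\ref{thm:general}).
\item Our main result is that every local minimizer is a line-prototype embedding if $\tau\le1/10$, the minimum degree is at least $100e^{1/\tau}$, and degrees within each color are within a factor of two (Theorem~\ref{thm:main}). The constants do not depend on the number or sizes of the color classes. The coloring need not be optimal or equitable.
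\item Spurious local minima occur for $\tau\ge3/2$ at every degree, for small $\tau$ at a degree of at least $e^{1/\tau}/8$, and, with all the other hypotheses in force, in dimension at least $n/675$ (Theorem~\ref{thm:sharp}).
\end{enumerate}

\subsection{Related works}
The closest result is \cite[Theorems 1 and 2]{LZW}, a graph version of neural collapse \cite{PHD}. Behnia and Thrampoulidis \cite{BT} show that the usual supervised contrastive loss, with norm-bounded features, has no spurious local minima above a temperature threshold when $d$ exceeds the number of classes. They use convexity in the Gram matrix and the symmetry among samples of a class. Our loss has neither property. Our rank condition plays the role that rank deficiency plays in low-rank semidefinite optimization \cite{JBAS}.

Collapse of a single color is a synchronization problem on real projective space. On spheres of dimension at least two, increasing convex interactions have no spurious optima \cite{MTG,CRMB}. Projective space is not simply connected, which is a known source of multistability \cite{Mar}. Criscitiello, Rebjock, McRae and Boumal \cite[Theorem 9]{CRMB} handle lines with the quadratic interaction $\ip xy^2$. Polyanskiy, Rigollet and Yao \cite{PRY} handle the interaction $e^{\beta\ip xy}$ on the circle by comparing the equilibrium equations of consecutive particles. We also compare two equilibrium equations. Since no cyclic order is available, we do so through an information inequality in the spirit of \cite{CR}.

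We borrow two further ideas. Averaging a second variation over a symmetric family of deformations is the method of Lawson and Simons \cite{LS}, and it also appears in \cite{CRMB}. Our planar counterexamples are projective analogues of twisted states \cite{WSG} and of the repeated polygons of \cite{CRMB}.

\section{Setup}
The population loss of \cite{LZW} is a positive combination of finitely many losses in separate variables, one for each graph. Local minimality can therefore be checked one graph at a time. Fix a graph $G=([n],E)$ without isolated vertices, and a proper coloring with classes $V_1,\dots,V_k$. Let $\N(\cdot)$ denote neighborhoods, let $D_v=|\N(v)|$, and let $\beta=1/\tau$. For $h\in(\sphere)^n$ put
\[
g_{vw}=\ip{h_v}{h_w},\qquad t_{vw}=|g_{vw}|,\qquad s_{vw}=1-t_{vw}^2 .
\]

\textbf{Absolute-value InfoNCE.} The loss of \cite{LZW} is
\begin{equation}\label{eq:loss}
\ell(h)=-\frac1n\sum_{i=1}^k\frac1{|V_i|}\sum_{v,w\in V_i}
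\frac{e^{\beta t_{vw}}}{e^{\beta t_{vw}}+\sum_{u\in\N(v)}e^{\beta t_{vu}}}.
\end{equation}
All double sums run over ordered pairs and include the diagonal. Define $F_v(t)=e^{\beta t}/(e^{\beta t}+D_v)$, so that
\begin{equation}\label{eq:F}
F_v'(t)=\frac{\beta D_ve^{\beta t}}{(D_v+e^{\beta t})^2}>0,\qquad
\frac{F_v''(t)}{F_v'(t)}=\beta\,\frac{D_v-e^{\beta t}}{D_v+e^{\beta t}}.
\end{equation}
Call $h$ \emph{edge-orthogonal} if $g_{uv}=0$ for all $uv\in E$. Since \eqref{eq:loss} is strictly increasing in $t_{uv}$ for each edge,
\begin{equation}\label{eq:reduce}
\ell(h)\ge-\frac1n\sum_{i=1}^k\frac{\mathcal E_i(h)}{|V_i|},
\qquad\text{where }\ \mathcal E_i(h)=\sum_{v,w\in V_i}F_v(t_{vw}),
\end{equation}
with equality exactly when $h$ is edge-orthogonal.

\textbf{Line prototypes.} A \emph{line-prototype embedding} is an edge-orthogonal embedding in which each class lies on a line. Theorems 1 and 2 of \cite{LZW} state that $\ell\ge\ell^\star:=-\frac1n\sum_vF_v(1)$, that equality holds exactly at line-prototype embeddings, and that these exist when $d\ge k$. A local minimizer, strict or not, is \emph{spurious} if it is not global.

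\textbf{Room and frustration.} Let
\[
W_i=\operatorname{span}\{h_v:v\in V_i\},\qquad U_i=\operatorname{span}\{h_u:u\in\N(V_i)\}.
\]
We say that $h$ \emph{has room} if $\dim W_i+\dim U_i\le d$ for all $i$. When $d\ge n$, every embedding has room. In any dimension, so does every embedding of rank at most $d/2$, and so does every line-prototype embedding, because there $W_i\perp U_i$. A \emph{frustrated triple} consists of vertices $v,w,z$ of one color with $g_{vw}g_{wz}g_{zv}<0$. Neither notion depends on the signs of the vectors.

\section{Local minima of the Absolute-value InfoNCE loss}
We begin with results that need no assumption on degrees or temperature. Their proofs are in Appendix~\ref{app:general}. The first one separates the colors from one another.

\begin{lemma}\label{lem:conditions}
Let $h$ be a local minimizer of $\ell$ that has room. Then $h$ is edge-orthogonal, and no two vectors of the same color are orthogonal. Moreover, for each class $V_i$, with $\omega_{vz}=F_v'(t_{vz})+F_z'(t_{vz})$,
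\begin{align}
\sum_{z\in V_i}\omega_{vz}\sgn(g_{vz})\,(h_z-g_{vz}h_v)&=0\qquad\text{for all }v\in V_i,\label{eq:first}\\
\sum_{v,w\in V_i}F_v''(t_{vw})\,s_{vw}^2&\le\sum_{v,w\in V_i}F_v'(t_{vw})\,t_{vw}s_{vw}.\label{eq:second}
\end{align}
\end{lemma}

This adds a local criterion to the equivalence proved in \cite{LZW}.

\begin{theorem}\label{thm:general}
For every dimension $d$, temperature $\tau>0$ and embedding $h$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\ell(h)=\ell^\star$;
\item $h$ is a line-prototype embedding;
\item $h$ is a local minimizer that has room and has no frustrated triple.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:half}
If $d\ge n$, every local minimizer with $t_{vw}>1/2$ for all same-color pairs is global. If $d\ge k$, every local minimizer whose classes lie on lines is global.
\end{corollary}

The example in Theorem~\ref{thm:sharp}(a) shows that the constant $1/2$ is sharp.

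\section{Line collapse at low temperature and large degree}
A frustrated triple spans a noncontractible triangle in projective space, so a small perturbation cannot remove the frustration. Our main theorem shows that a class containing such a triple is nevertheless unstable when the temperature is low and the degrees are large. The proofs for this section are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume that
\begin{equation}\label{eq:hyp}
\tau\le\tfrac1{10},\qquad D_v\ge100e^{1/\tau}\ \text{ for all }v,\qquad
D_v\le2D_w\ \text{ for all $v,w$ of the same color}.
\end{equation}
Then, in every dimension, the local minimizers of $\ell$ that have room are exactly the line-prototype embeddings. In particular, if $d\ge n$, every local minimizer is a global minimizer.
\end{theorem}

The last condition in \eqref{eq:hyp} is much weaker than the equitability used for the dynamics in \cite{LZW}. Equitability requires vertices of one color to have equally many neighbors in each other color.

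\begin{corollary}\label{cor:random}
Fix $\tau\le1/10$. Let $G\sim G(n,p)$ with $np/\log n\to\infty$, and let $d\ge n$. With probability tending to one, for all proper colorings of $G$ simultaneously, every local minimizer is a line-prototype embedding. For an optimal coloring, every local minimizer then maps the classes to $\chi(G)$ pairwise orthogonal lines.
\end{corollary}

To see the difficulty, note that large degrees give $F_v''\approx\beta F_v'$. A pair then contributes about $F_v'\,s(\beta s-t)$ to the difference of the two sides of \eqref{eq:second}. Pairs at an angle below roughly $\beta^{-1/2}$ are stabilizing. Wider pairs are destabilizing, but their weights decay exponentially. The next inequality shows that the equilibrium equation \eqref{eq:first} forces the wider pairs to dominate.

\begin{proposition}\label{prop:moment}
Let $\beta\ge10$. Let $(h_v)_{v\in V}$ be finitely many unit vectors, no two orthogonal, and let $\omega_{vw}=\omega_{wv}>0$ be any weights satisfying \eqref{eq:first} on $V$. Suppose that for all $v,w$ there is a real number $\lambda_{vw}$ with
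\begin{equation}\label{eq:lip}
\Bigl|\log\frac{\omega_{vz}}{\omega_{wz}}-\lambda_{vw}\Bigr|\le\beta\,|t_{vz}-t_{wz}|+\frac1{16}
\qquad\text{for all }z\in V.
\end{equation}
Then
\[
\sum_{v,w}\omega_{vw}\,t_{vw}s_{vw}\le0.97\,\beta\sum_{v,w}\omega_{vw}\,s_{vw}^2 .
\]
\end{proposition}

By \eqref{eq:lip}, two nearby lines weight the other lines in nearly the same way. By \eqref{eq:first}, each points along its own weighted mean. The two means can differ only if the weights are spread out. Theorem~\ref{thm:main} needs this spread quantified with a constant below one.

\section{Spurious local minima outside this regime}
The conditions on temperature, minimum degree and dimension can be improved only by constant factors. The examples use regular graphs with colorings that are optimal and equitable. They are verified in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $d\ge3$.
\begin{enumerate}[label=(\alph*)]
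\item Suppose $\tau\ge3/2$ or $D\le e^{1/(2\tau)}$. Take any $D$-regular bipartite graph, colored by its two sides, whose sides have size divisible by $3$. Then $\ell$ has a spurious local minimizer that has room, with $t_{vw}\in\{1/2,1\}$ for all same-color pairs.
\item For every sufficiently small $\tau$ there is a regular bipartite graph of degree at least $e^{1/\tau}/8$, colored by its two sides, for which $\ell$ has a spurious local minimizer that has room.
\item If $e^{1/\tau}\ge3d$, there is a regular graph of degree at least $100e^{1/\tau}$ with an optimal $3$-coloring for which $\ell$ has a spurious local minimizer without frustrated triples. If $e^{1/\tau}=3d$, the graph can be chosen with $n\le675d$.
\end{enumerate}
\end{theorem}

Part (a) applies to the cycles $C_{6j}$ whenever $\tau\le0.72$, so spurious minima are present in one of the training families of \cite{LZW}. For large $d$, the graphs in (c) satisfy \eqref{eq:hyp}. Hence the condition $d\ge n$ in Theorem~\ref{thm:main} cannot be replaced by $d\ge n/675$, or by any bound that depends only on $k$.

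\section{Discussion and Conclusion}
The two halves of the line-prototype geometry respond differently when global optimality is weakened to local optimality. Given room, orthogonality across edges always survives. Collapse within colors can fail, and it does so only through frustration. For nearly regular classes at low temperature, the degree beyond which this cannot happen has order exactly $e^{1/\tau}$.

\textbf{Limitations and future work.} Theorem~\ref{thm:main} requires degrees above two million. It therefore concerns large graphs, and the benchmarks of \cite{LZW} are covered only by Theorem~\ref{thm:general}. We have not settled the range $1/10<\tau<3/2$, and we do not know whether the bound on degree ratios is necessary. Finally, our results describe minimizers over free embeddings. They do not assert convergence of a training algorithm, or the absence of spurious minima in the parameters of a particular network.

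\appendix

\section{Proofs for the local minima section}\label{app:general}
This appendix uses the room condition to deform one class while controlling its inner products with its neighbors.

\begin{proof}[Proof of Lemma~\ref{lem:conditions}]
Fix $i$, write $W=W_i$ and $U=U_i$, and let $P$ be the orthogonal projection onto $U$. Define the operator $0\preceq C\preceq I$ on $W$ by $\ip x{Cy}=\ip{Px}{Py}$. The polar decomposition of $(I-P)|_W:W\to U^\perp$ has the form $O(I-C)^{1/2}$. Since $\dim W\le\dim U^\perp$, we may take $O$ to be an isometry of all of $W$ into $U^\perp$. For $\rho\in[0,1]$ and a symmetric operator $S\succeq\rho^2C$ on $W$, set
\[
L_{\rho,S}=\rho P+O(S-\rho^2C)^{1/2}:W\to\R^d .
\]
This map is continuous in $(\rho,S)$, and $L_{1,I}$ is the inclusion. For $x,y\in W$ and $u\in U$,
\begin{equation}\label{eq:L}
\ip{L_{\rho,S}x}{L_{\rho,S}y}=\ip x{Sy},\qquad \ip{L_{\rho,S}x}u=\rho\ip xu .
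\end{equation}

\emph{Edges.} Replace $h_v$ by $L_{\rho,I}h_v$ for all $v\in V_i$, and call the result $h'$. By \eqref{eq:L}, the inner products on edges meeting $V_i$ are multiplied by $\rho$, and every other inner product in \eqref{eq:loss} is unchanged. If one of the former were nonzero, then $\ell(h')<\ell(h)$ for all $\rho<1$. This contradicts local minimality as $\rho\to1$. Since $i$ was arbitrary, $h$ is edge-orthogonal.

Now fix $\rho<1$ such that $h'$ lies in an open neighborhood on which $h$ minimizes $\ell$. Then $h'$ is edge-orthogonal and $\ell(h')=\ell(h)$, so $h'$ is also a local minimizer. By \eqref{eq:reduce}, no small edge-orthogonal deformation of its $i$th class increases $\mathcal E_i$. Let $W'=L_{\rho,I}W$. We have $\|Px\|\le\rho\|x\|$ on $W'$, so $W'\cap U=\{0\}$.

\emph{First variation.} Fix $v\in V_i$ and $y\in U^\perp$. Replace $h'_v$ by the normalization of $h'_v+\epsilon y$, which preserves edge-orthogonality. The right derivative of $\mathcal E_i$ at $\epsilon=0$ is
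\[
\ip y{f_v}+\sum_{z\in V_i:\,g_{vz}=0}\omega_{vz}|\ip y{h'_z}|,
\qquad\text{where }\ f_v=\sum_{z\in V_i:\,g_{vz}\ne0}\omega_{vz}\sgn(g_{vz})(h'_z-g_{vz}h'_v).
\]
It is nonpositive for both $y$ and $-y$, so both terms vanish. As $y\in U^\perp$ was arbitrary, $f_v$ and every $h'_z$ with $z\in V_i$ and $g_{vz}=0$ lie in $W'\cap U=\{0\}$. Hence no such $z$ exists, and $f_v=0$. Since $L_{\rho,I}$ is injective, this is \eqref{eq:first}.

\emph{Second variation.} Let $B$ be a symmetric operator on $W$, and put $B_{vw}=\ip{h_v}{Bh_w}$. For small $|\epsilon|$ we have $I+\epsilon B\succeq\rho^2C$. The normalizations of $L_{\rho,I+\epsilon B}h_v$, $v\in V_i$, give an edge-orthogonal deformation of $h'$ with inner products
\[
g_{vw}(\epsilon)=\frac{g_{vw}+\epsilon B_{vw}}{\sqrt{(1+\epsilon B_{vv})(1+\epsilon B_{ww})}} .
\]
These are nonzero at $\epsilon=0$. So $\mathcal E_i$ is smooth in $\epsilon$ there, and its second derivative is nonpositive. Writing $g=g_{vw}$, the derivatives at zero are
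\begin{align*}
\dot g&=B_{vw}-\tfrac g2(B_{vv}+B_{ww}),\\
\ddot g&=-B_{vw}(B_{vv}+B_{ww})+g\bigl(\tfrac34B_{vv}^2+\tfrac34B_{ww}^2+\tfrac12B_{vv}B_{ww}\bigr).
\end{align*}
Take $B=(\Gamma+\Gamma^\top)/\sqrt2$, where $\Gamma$ has independent standard Gaussian entries in an orthonormal basis of $W$. Then $\E B_{vv}^2=2$, $\E B_{vv}B_{ww}=2g^2$, $\E B_{vw}B_{vv}=2g$ and $\E B_{vw}^2=1+g^2$. It follows that
\[
\E\dot g^2=(1-g^2)^2,\qquad \E\ddot g=-g(1-g^2).
\]
The expected second derivative of $F_v(|g_{vw}(\epsilon)|)$ is therefore $F_v''(t_{vw})s_{vw}^2-F_v'(t_{vw})t_{vw}s_{vw}$. Summing gives \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The equivalence of (i) and (ii) is the result of \cite{LZW}; it also follows from \eqref{eq:F} and \eqref{eq:reduce}. A line-prototype embedding is thus a global minimizer. It has room and no frustrated triple, so (iii) holds.

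Assume (iii) and fix a class. By Lemma~\ref{lem:conditions}, $h$ is edge-orthogonal and the inner products within the class are nonzero. Change signs so that all its vectors have positive inner product with one chosen member. This preserves \eqref{eq:first}. As no triple is frustrated, all inner products in the class are now positive. Let $g_{vw}$ be the smallest. Pairing \eqref{eq:first} with $h_w$ gives
\[
\sum_z\omega_{vz}(g_{zw}-g_{vz}g_{vw})=0 .
\]
Every term is nonnegative, and the term $z=w$ equals $\omega_{vw}(1-g_{vw}^2)$. Hence $g_{vw}=1$, and the class lies on a line.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
In a frustrated triple we can choose signs that make all three inner products negative. Then $0\le\|h_v+h_w+h_z\|^2=3-2(t_{vw}+t_{wz}+t_{zv})$, so one of these three values is at most $1/2$. The first claim now follows from Theorem~\ref{thm:general}. If all classes lie on lines, there is no frustrated triple and $\dim W_i+\dim U_i\le k$. This gives the second claim.
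\end{proof}

\section{Proofs for the line collapse section}\label{app:main}
We first prove the moment inequality, and then check its hypothesis for the weights of the loss. For $p,q>0$, let
\[
\Lambda=\frac{p-q}{\log p-\log q}\quad(\Lambda=p\text{ if }p=q),\qquad H=\frac{2pq}{p+q}
\]
be the logarithmic and harmonic means. We use the following facts, where $\xi,\xi'$ are real:
\begin{equation}\label{eq:means}
\Lambda\le\frac{p+q+H}3\le\frac{p+q}2,\qquad \min(p,q)\le H,\qquad H(\xi+\xi')^2\le2(p\xi^2+q\xi'^2).
\end{equation}
The last is Cauchy--Schwarz. For the first, put $A=(p+q)/2$. Carlson's inequality \cite{Car} states that $\Lambda\le(A+2\sqrt{pq})/3$; it amounts to the termwise comparison of power series $\sinh(u)/u\le(\cosh u+2)/3$. Now use $2\sqrt{pq}=2\sqrt{AH}\le A+H$ and $H\le A$.

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Let $P_v$ be the probability distribution on $V$ proportional to $z\mapsto\omega_{vz}$. Fix an ordered pair $(v,w)$ and abbreviate
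\[
t=t_{vw},\quad s=s_{vw},\quad p_z=P_v(z),\quad q_z=P_w(z).
\]
For a function $\varphi$, let $[\varphi]=\frac12\sum_z\bigl(p_z\varphi(t_{vz})+q_z\varphi(t_{wz})\bigr)$. With $a$ denoting the argument of $\varphi$, define
\[
\alpha=[a],\qquad \nu=[1-a^2],\qquad \mu=[(1-a^2)^2],\qquad \delta=[(a-t)^2].
\]
We will show that every pair satisfies
\begin{equation}\label{eq:pair}
\alpha s-t\delta-\frac{1.27s+\nu}{32}\le\beta\Bigl(\frac\mu3+0.51s^2\Bigr)+0.3\mu+0.2s^2,
\end{equation}
and then average over pairs. The left side of \eqref{eq:pair} is at most $s$. So in proving it we may assume
\begin{equation}\label{eq:case}
\beta\Bigl(\frac\mu3+\frac{s^2}2\Bigr)<s .
\end{equation}
This gives $0<s<2/\beta\le1/5$. Hence $t^2\ge4/5$ and $1-t=s/(1+t)\le0.53s$.

Let $x=h_v$ and $y=\pm h_w$, with the sign chosen so that $\ip xy=t$. Put $r=\|x-y\|=\sqrt{2(1-t)}$. The vectors $u_\pm=(x\pm y)/\|x\pm y\|$ are orthonormal. Set
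\[
Z_z=\ip{h_z}{u_-},\qquad M_z=\ip{h_z}{u_+},\qquad \mathcal F=\{z:\ip x{h_z}\ip y{h_z}<0\}.
\]
Let $\Lambda_z$ and $H_z$ be the two means of $p_z$ and $q_z$, and let $Y=\sum_z\Lambda_zZ_z^2$.

\emph{Step 1: comparing the two equilibrium equations.} Equation \eqref{eq:first} at $v$ and at $w$ reads
\begin{equation}\label{eq:bary}
\sum_zp_z\sgn\ip x{h_z}\,h_z=\Bigl(\sum_zp_zt_{vz}\Bigr)x,\qquad
\sum_zq_z\sgn\ip y{h_z}\,h_z=\Bigl(\sum_zq_zt_{wz}\Bigr)y .
\end{equation}
Subtract, and take the inner product with $u_-$. We have $\ip x{u_-}=-\ip y{u_-}=r/2$. For $z\in\mathcal F$ we use $p_z+q_z\le|p_z-q_z|+2H_z$ and $|Z_z|\le1$. The result is
\begin{equation}\label{eq:diff}
\alpha r\le\sum_z|p_z-q_z||Z_z|+2\sum_{z\in\mathcal F}H_z .
\end{equation}
Let $J=\sum_z(p_z-q_z)\log(p_z/q_z)=\sum_z(p_z-q_z)^2/\Lambda_z$. Adding a constant to the logarithm does not change $J$. Also $|t_{vz}-t_{wz}|\le r|Z_z|$ and $\sum_z\Lambda_z\le1$. So \eqref{eq:lip} and Cauchy--Schwarz give
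\[
J\le\sum_z|p_z-q_z|\Bigl(\beta r|Z_z|+\frac1{16}\Bigr)\le\sqrt J\Bigl(\beta r\sqrt Y+\frac1{16}\Bigr).
\]
Consequently $\sum_z|p_z-q_z||Z_z|\le\sqrt{JY}\le\beta rY+\sqrt Y/16$. Insert this in \eqref{eq:diff} and multiply by $s/r$, which is at most $\sqrt s$:
\[
\alpha s\le\beta sY+\frac{\sqrt{sY}}{16}+2\sqrt s\sum_{z\in\mathcal F}H_z .
\]
Now use $2\sqrt{sY}\le s+Y$ and the two bounds on $\Lambda$ in \eqref{eq:means}. We obtain
\begin{equation}\label{eq:QR}
\alpha s\le\frac{s+Q}{32}+\frac{2\beta s}3\,Q+\frac\beta{12}\,R,
\end{equation}
where
\[
Q=\frac12\sum_z(p_z+q_z)Z_z^2,\qquad
R=\sum_zH_z\Bigl(4sZ_z^2+\frac{24\sqrt s}\beta\mathbf 1_{z\in\mathcal F}\Bigr).
\]

\emph{Step 2: bounding $Q$.} Write $u_-=\sqrt{(1-t)/2}\,x+\sqrt{(1+t)/2}\,x'$ with $x'$ a unit vector orthogonal to $x$. Put $a_z=t_{vz}$ and $T_z=\sgn\ip x{h_z}\,\ip{x'}{h_z}$. Then $T_z^2\le s_{vz}=1-a_z^2$, so
\[
Z_z^2=\frac{1-t}2a_z^2+\frac{1+t}2T_z^2+\sqrt s\,a_zT_z\le\frac{1-t}2+ts_{vz}+\sqrt s\,a_zT_z .
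\]
By \eqref{eq:bary}, $\sum_zp_zT_z=0$. When averaging with respect to $p$ we may therefore replace $a_zT_z$ by $(a_z-t)T_z$. Furthermore,
\[
\sqrt s\,(a_z-t)T_z\le(1-t)T_z^2+\frac{1+t}4(a_z-t)^2\le(1-t)s_{vz}+\frac12(a_z-t)^2 .
\]
The same argument applies to $y$, $-u_-$ and $q$. Averaging the two bounds gives
\begin{equation}\label{eq:Q}
Q\le\frac{1-t}2+\nu+\frac\delta2 .
\end{equation}

\emph{Step 3: bounding $R$.} Fix $z$, drop it from the notation, and let $\sigma=s_{vz}$ and $\sigma'=s_{wz}$. We claim that
\begin{equation}\label{eq:point}
4sZ^2+\frac{24\sqrt s}\beta\mathbf 1_{z\in\mathcal F}\le\bigl(|\sigma-s|+|\sigma'-s|\bigr)^2+\frac s{t^2}(\sigma+\sigma')^2 .
\end{equation}
Expanding $x$ and $y$ in the basis $u_\pm$, and using $Z^2\le1-M^2$, we get
\[
(\sigma-\sigma')^2=4sM^2Z^2,\qquad \sigma+\sigma'=2-(1+t)M^2-(1-t)Z^2\ge2t(1-M^2).
\]
Since $4sZ^2\le4sM^2Z^2+4s(1-M^2)^2$, this proves \eqref{eq:point} for $z\notin\mathcal F$.

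For $z\in\mathcal F$, nonnegativity of the Gram determinant of $x,y,h_z$ gives $t_{vz}^2+t_{wz}^2+2t\,t_{vz}t_{wz}\le s$. So $\sigma+\sigma'\ge2-s$. As $(2-s)^2\ge4t^2$, the right side of \eqref{eq:point} is at least $(2-3s)^2+4s\ge1.96+4s$. The left side is at most $4s+2.4/\sqrt5<4s+1.1$. This proves the claim.

Multiply \eqref{eq:point} by $H_z$, apply the last inequality of \eqref{eq:means} to both squares, and sum over $z$:
\begin{equation}\label{eq:R}
R\le4\Bigl(\mu-2s\nu+s^2+\frac s{t^2}\mu\Bigr).
\end{equation}

\emph{Step 4: proof of \eqref{eq:pair}.} Substitute \eqref{eq:Q} and \eqref{eq:R} in \eqref{eq:QR}. The terms in $\beta s\nu$ cancel. With $1-t\le0.53s$, what remains is
\[
\alpha s\le\frac{1.27s+\nu}{32}+\Bigl(\frac{\beta s}3+\frac1{64}\Bigr)\delta+\beta\Bigl(\frac\mu3+0.51s^2\Bigr)+\frac{\beta s\mu}{3t^2}.
\]
The coefficient of $\delta$ is at most $2/3+1/64<t$. For the last term, \eqref{eq:case} and $t^2\ge4/5$ give
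\[
\frac{\beta s\mu}{3t^2}\le\frac54\cdot\frac{2s^2\mu}{2\mu+3s^2}\le\frac54\cdot\frac{6\mu+4s^2}{25}=0.3\mu+0.2s^2 .
\]
The second inequality holds because $(2\mu+3s^2)(6\mu+4s^2)-50s^2\mu=12(\mu-s^2)^2$. This proves \eqref{eq:pair}.

\emph{Step 5: averaging.} Draw $(v,w)$ with probability proportional to $\omega_{vw}$. Given $(v,w)$, draw $z\sim P_v$ and put $a=t_{vz}$. Given $v$, the vertices $w$ and $z$ are independent with the same law, so $(a,t)$ is exchangeable. The law of $(v,w)$ is symmetric as well. Hence $\E\nu=\E s$, $\E\mu=\E s^2$, and
\[
\E(\alpha s-t\delta)=\E\bigl(a(1-t^2)-t(a-t)^2\bigr)=\E\bigl(a+at^2-a^2t-t^3\bigr)=\E(ts).
\]
Take expectations in \eqref{eq:pair}, and use $2.27/32<0.071$ and $s\le ts+s^2$. Since $\beta\ge10$,
\[
0.929\,\E(ts)\le(0.8434\beta+0.571)\,\E s^2\le0.9005\,\beta\,\E s^2 .
\]
Finally, $0.9005/0.929<0.97$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
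Line-prototype embeddings are global minimizers and have room. Conversely, let $h$ be a local minimizer that has room. By Lemma~\ref{lem:conditions} it is edge-orthogonal. Fix a class $V_i$, with the weights $\omega$ of that lemma. We verify \eqref{eq:lip}.

Let $v,w,z\in V_i$. Put $K=e^{\beta t_{wz}}\le e^\beta$, and $A_u=D_u/(D_u+K)^2$ for $u\in V_i$. By \eqref{eq:F}, the function $\log(F_v'+F_z')$ is $\beta$-Lipschitz. Therefore
\[
\Bigl|\log\frac{\omega_{vz}}{\omega_{wz}}-\log\frac{A_v+A_z}{A_w+A_z}\Bigr|\le\beta|t_{vz}-t_{wz}| .
\]
The derivative of $\log(D/(D+K)^2)$ with respect to $\log D$ lies in $[-1,1]$. So the numbers $A_u$ are within a factor of two of one another, and $1\le(A_u+A_z)/(2\sqrt{A_uA_z})\le\sqrt{9/8}$. It follows that $\log\frac{A_v+A_z}{A_w+A_z}$ is within $\frac12\log\frac98<0.059$ of
\[
\frac12\log\frac{A_v}{A_w}=\frac12\log\frac{D_w}{D_v}+\log\frac{1+K/D_w}{1+K/D_v}.
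\]
Only the last term depends on $z$. Its sign does not depend on $z$, and its absolute value is at most $K|D_w^{-1}-D_v^{-1}|\le1/200$. So it stays within $1/400$ of a constant. As $0.059+1/400<1/16$, condition \eqref{eq:lip} holds.

By \eqref{eq:F} and \eqref{eq:hyp}, $F_v''\ge\frac{99}{101}\beta F_v'\ge0.98\beta F_v'$ on $[0,1]$. Insert this in \eqref{eq:second}, symmetrize in $v$ and $w$, and apply Proposition~\ref{prop:moment}:
\[
0.98\,\beta\sum_{v,w\in V_i}\omega_{vw}s_{vw}^2\le\sum_{v,w\in V_i}\omega_{vw}t_{vw}s_{vw}\le0.97\,\beta\sum_{v,w\in V_i}\omega_{vw}s_{vw}^2 .
\]
Hence $s_{vw}=0$ throughout $V_i$, and the class lies on a line.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
By the Chernoff and union bounds, all degrees lie in $[0.9np,1.1np]$ with probability tending to one. For large $n$, this event implies \eqref{eq:hyp} for every proper coloring. In an optimal coloring any two classes are joined by an edge, since otherwise they could be merged. Their lines are therefore orthogonal.
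\end{proof}

\section{Proofs for the spurious local minima}\label{app:sharp}
The functions $\ell$ and $\mathcal E_i$ are invariant under rotations of $\R^d$. Fix a submanifold through a configuration $h$ whose tangent space is complementary to the infinitesimal rotations. Every configuration near $h$ is a rotation of a nearby point of this submanifold. It therefore suffices to prove local optimality on such a \emph{slice}.

In this appendix all degrees equal $D$, and we write $F$ for $F_v$.

\begin{lemma}\label{lem:ring}
Let $m=2J+1\ge3$ and $\theta=\pi/m$. For $0\le j\le J$ put
\[
\kappa_j=F'(\cos j\theta),\qquad \gamma_j=\kappa_j\cos j\theta-F''(\cos j\theta)\sin^2j\theta .
\]
Suppose that $\kappa_1>\sum_{j=2}^Jj^2\kappa_j$ and $\gamma_1>\sum_{j=2}^Jj^2|\gamma_j|$. Then $N\ge1$ copies of each of the vectors $(\cos l\theta,\sin l\theta,0,\dots,0)$, $0\le l<m$, form a local maximizer of $\mathcal E=\sum_{v,w}F(t_{vw})$ on $(\sphere)^{mN}$.
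\end{lemma}

\begin{proof}
Since $m$ is odd, no two vectors are orthogonal, and $\mathcal E$ is smooth nearby. Parametrize a vector $v$ near the $l$th one by $\xi_v\in\R$ and $y_v\in\R^{d-2}$ as
\[
\Bigl(\sqrt{1-\|y_v\|^2}\,\bigl(\cos(l\theta+\xi_v),\sin(l\theta+\xi_v)\bigr),\ y_v\Bigr).
\]
The linear term of $\mathcal E$ vanishes by reflection symmetry. Let $j(v,w)\le J$ be the cyclic distance modulo $m$ between the indices of $v$ and $w$. The quadratic term is $-Q_1(\xi)-Q_2(y)$, where
\[
Q_1=\frac12\sum_{v,w}\gamma_{j(v,w)}(\xi_v-\xi_w)^2,\qquad
Q_2=\sum_{v,w}\kappa_{j(v,w)}\bigl(t_{vw}\|y_v\|^2-\sgn(g_{vw})\ip{y_v}{y_w}\bigr).
\]

Let $S_j$ be the sum of $(\xi_v-\xi_w)^2$ over pairs at cyclic distance $j$. The number of such pairs is the same for all $j\ge1$. Join each pair by a path of $j$ unit steps through uniformly chosen intermediate vectors. Cauchy--Schwarz then gives $S_j\le j^2S_1$. As $\gamma_0>0$, we get $2Q_1\ge(\gamma_1-\sum_{j\ge2}j^2|\gamma_j|)S_1$. So $Q_1\ge0$, with equality only for constant $\xi$.

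The form $Q_2$ acts on each coordinate of $y$ separately. On functions that sum to zero over each group of $N$ copies, its eigenvalue is $\sum_w\kappa_{j(v,w)}t_{vw}>0$. The remaining eigenfunctions are $l\mapsto e^{\mathrm i bl\theta}$ for $b=1,3,\dots,2m-1$. These change sign under $l\mapsto l+m$, which accounts for the factor $\sgn(g_{vw})$. Their eigenvalues are
\[
2N\sum_{j=1}^J\kappa_j(\cos j\theta-\cos jb\theta)\ge2N\Bigl(\kappa_1-\sum_{j=2}^Jj^2\kappa_j\Bigr)(\cos\theta-\cos b\theta).
\]
Here we used $\cos b\theta\le\cos\theta$ and the fact that the $j$th Chebyshev polynomial is $j^2$-Lipschitz on $[-1,1]$. The bound is positive unless $b\in\{1,2m-1\}$. So $Q_2\ge0$, with equality only when each coordinate of $y$ is a combination of $\cos l\theta$ and $\sin l\theta$.

All null directions of $Q_1+Q_2$ are thus infinitesimal rotations, and the Hessian of $\mathcal E$ is negative definite on a slice.
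\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (a) and (b), take a $D$-regular bipartite graph with sides of size $mN$. Such a graph exists whenever $mN\ge D$. Embed $V_1$ as in Lemma~\ref{lem:ring}, and send all of $V_2$ to the third coordinate vector. This embedding is edge-orthogonal and has room. If the lemma applies, it locally maximizes both $\mathcal E_1$ and $\mathcal E_2$, so by \eqref{eq:reduce} it locally minimizes $\ell$. It is spurious because $V_1$ does not lie on a line. It remains to check the hypotheses of the lemma.

(a) Take $m=3$. The only condition is $\gamma_1>0$. By \eqref{eq:F}, it is equivalent to
\[
\beta\,\frac{D-e^{\beta/2}}{D+e^{\beta/2}}<\frac23 ,
\]
which holds if $\beta\le2/3$ or $D\le e^{\beta/2}$.

(b) Let $m$ be an odd integer nearest to $\pi\sqrt\beta/2$, and let $D=\lfloor e^{\beta\cos\theta}\rfloor$. As $\beta\to\infty$, we have
\[
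\beta\theta^2\to4,\qquad De^{-\beta}\to e^{-2}>\tfrac18,\qquad \kappa_1/\beta\to\tfrac14 .
\]
Since $F''(\cos\theta)\le0$, we also have $\gamma_1\ge\kappa_1\cos\theta$. For $2\le j\le J$, \eqref{eq:F} gives
\[
\frac{\max(\kappa_j,|\gamma_j|)}\beta\le(1+\beta\theta^2j^2)\,\frac{e^{\beta\cos j\theta}}D .
\]
For fixed $j$, the right side tends to $(1+4j^2)e^{-2(j^2-1)}$. The bound $1-\cos j\theta\ge4j^2\theta^2/\pi^2$, valid for $j\theta\le\pi/2$, justifies dominated convergence. Hence
\[
\limsup_{\beta\to\infty}\frac1\beta\sum_{j=2}^Jj^2\max(\kappa_j,|\gamma_j|)\le\sum_{j\ge2}j^2(1+4j^2)e^{-2(j^2-1)}<0.17<\frac14 .
\]
Both hypotheses therefore hold for large $\beta$.

(c) Let $N=\lceil50e^\beta/(d-1)\rceil$. On the vertex set $[3]\times[d]\times[N]$, join $(i,a,\cdot)$ to $(j,b,\cdot)$ when $i\ne j$ and $a\ne b$. Color by the first coordinate, and call the second coordinate the \emph{layer}. The graph contains a triangle, so the coloring is optimal. The degree is $D=2N(d-1)\ge100e^\beta$. If $e^\beta=3d$, then $N\le225$ and $n\le675d$.

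Send every vertex of layer $a$ to the coordinate vector $\mathbf e_a$. This embedding $h$ is edge-orthogonal and has no frustrated triple. Its classes do not lie on lines and $d\ge k$, so it is not a global minimizer.

Perturb $h_v$ to the normalization of $h_v+X_v$, where $X_v\perp h_v$. If $v$ and $w$ lie in the same layer, then $t_{vw}=1+O(\|X\|^2)$. If they lie in distinct layers $a$ and $b$, then $t_{vw}=|\dot g_{vw}|+O(\|X\|^2)$, where $\dot g_{vw}=X_{v,b}+X_{w,a}$. Let $S_E$ be the mean of $|\dot g_{vw}|$ over edges, and let $S_C$ be its mean over same-color pairs in distinct layers. Differentiating \eqref{eq:loss} with respect to the variables $t_{vw}$ shows that the loss changes by
\begin{equation}\label{eq:change}
\frac{F'(1)+(d-1)F'(0)}d\,S_E-\frac{(d-1)F'(0)}d\,S_C+O(\|X\|^2).
\end{equation}
Take a uniform pair $v=(i,a,\cdot)$, $w=(i,b,\cdot)$ with $a\ne b$. Choose $u=(j,b,\cdot)$ and $u'=(l,a,\cdot)$ uniformly subject to $\{i,j,l\}=[3]$. Each of $vu$, $uu'$ and $u'w$ is a uniform edge, and $\dot g_{vw}=\dot g_{vu}-\dot g_{uu'}+\dot g_{u'w}$. Hence $S_C\le3S_E$. By \eqref{eq:F},
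\[
\frac{F'(1)}{F'(0)}\ge\frac{e^\beta}{1.01^2}>2(d-1).
\]
So \eqref{eq:change} is at least $c\,S_E-O(\|X\|^2)$ for some $c>0$.

Suppose $S_E=0$. The bipartite graph between any two layers $a$ and $b$ is a blow-up of a $6$-cycle, and so it is connected. Thus $X_{v,b}$ takes one value $\Omega_{ba}$ on layer $a$, and $\Omega_{ab}=-\Omega_{ba}$. This says that $X_v=\Omega h_v$ for a skew-symmetric matrix $\Omega$, so $X$ is an infinitesimal rotation. The seminorm $S_E$ is therefore a norm on any linear complement of the infinitesimal rotations. On that slice, \eqref{eq:change} is positive for small $X\ne0$, and $h$ is a local minimizer.
\end{proof}

\end{document}
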